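# Tight Limits on Quality Guarantees for Graph Summarization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A summary of a graph groups its $n$ vertices into supernodes and keeps only the edge densities between them. We study how closely a polynomial-time algorithm can match the reconstruction error of the best summary with $k$ supernodes, when it may use more than $k$. Assume P ≠ NP. For the $\ell_1$ error on weighted graphs, the approximation threshold is exactly 4 with $O(k)$ supernodes. It is exactly 2 with $k^{O(1)}$ supernodes, and $n^{1-\varepsilon}$ supernodes do not lower it further. With $O(k)$ supernodes, the threshold is 2 for the $\ell_1$ error on unweighted graphs and $\sqrt2$ for the $\ell_2$ error. We also determine the rational exponents $p\ge1$ for which $k^{O(1)}$ supernodes give ratio $1+\varepsilon$ in the $\ell_p$ error. They are $p=2$ for weighted graphs and $p\in\{1\}\cup[2,3]$ for unweighted graphs.**

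## I. Introduction

A graph that is too large to analyze directly can be replaced by a small table of edge densities between groups of vertices. LeFevre and Terzi [1] proposed answering queries from such a *summary*, and judging it by how well it reconstructs the adjacency matrix.

Riondato, García-Soriano and Bonchi [2] obtained worst-case guarantees by clustering the rows of that matrix. They showed that an optimal $k$-median clustering gives ratio 8 for the $\ell_1$ error, and that an optimal $k$-means clustering gives ratio 4 for the $\ell_2$ error. Clustering can be solved almost exactly once $O(k)$ clusters are allowed. One might therefore hope that a slightly larger summary and a better algorithm would remove the loss altogether.

We show that they do not. The constants 8 and 4 can be lowered to 4 and $\sqrt2$, and beating these is NP-hard even with $kn^\delta$ supernodes, for a small $\delta>0$. For the weighted $\ell_1$ error, a factor 2 survives even when the algorithm has $n^{1-\varepsilon}$ supernodes and the optimum has at most $n^\varepsilon$. Whether such a barrier exists depends on the exponent, as Table I shows. This is so even for unweighted graphs, where the $p$-th powers of the $\ell_p$ errors agree up to constant factors.

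| Error and graph class | $O(k)$ supernodes | $k^{O(1)}$ supernodes |
|---|---|---|
| $\ell_1$, weighted | 4 | 2 |
| $\ell_1$, unweighted | 2 | 1 |
| $\ell_2$, either class | $\sqrt2$ | 1 |
| $\ell_p$, unweighted, $2<p\le3$ | not determined | 1 |
| all other cases | not determined | greater than 1 |

TABLE I: *Approximation thresholds if P ≠ NP. The constants hidden in the number of supernodes depend on how closely the threshold is approached.*

The closest earlier work concerns co-clustering. The upper bound $\sqrt2$ is due to Anagnostopoulos, Dasgupta and Kumar [3] and to Puolamäki, Hanhijärvi and Garriga [4]. For the $\ell_1$ error, the guarantees in [3]–[5] represent each block by its median, whereas a summary must use its mean. Co-clustering contains $k$-means and so inherits its APX-hardness [6], but that source of hardness disappears with $O(k)$ clusters [7]. We know of no published inapproximability bound for the problem of [2].

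## II. Problem definition

Let $A$ be the symmetric $n\times n$ adjacency matrix of a graph $G$, with rational entries. The graph is *unweighted* if the entries are 0 or 1. We identify a partition $P$ with the orthogonal projection that averages over its parts, and write $|P|$ for the number of parts. The parts are the *supernodes*.

Fix a rational $p\ge1$. With entrywise norms, the *$\ell_p$-reconstruction error* is
$$\mathsf{err}_p(P)=\|A-PAP\|_p .$$
Let $\mathsf{opt}_p(k)$ be its minimum over $|P|\le k$.

*Problem 1 (Summarization with extra supernodes):* Given $G$ and $k$, find $P$ with $|P|\le K$ and $\mathsf{err}_p(P)\le\rho\cdot\mathsf{opt}_p(k)$.

A polynomial-time algorithm for this problem is a *$(\rho,K)$-algorithm*. The good summaries in our reductions have exactly $k$ supernodes, so our lower bounds also apply to the problem of [2], which asks for exactly $k$.

In an unweighted graph, a block $C\times C'$ of density $\alpha$ contributes $|C||C'|\varphi_p(\alpha)$ to $\mathsf{err}_p^p$, where
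$$\varphi_p(\alpha)=\alpha\bar\alpha^p+\bar\alpha\alpha^p,\qquad \bar\alpha=1-\alpha .$$
Hence, for unweighted graphs,
$$\mathsf{err}_1(P)=2\,\mathsf{err}_2(P)^2. \tag{1}$$
We will also need
$$\varphi_p''(\alpha)/p=(p-1)(\alpha\bar\alpha^{p-2}+\bar\alpha\alpha^{p-2})-2(\alpha^{p-1}+\bar\alpha^{p-1}). \tag{2}$$

We write $(x,x')\sim P$ when $x$ is a uniform element and $x'$ is a uniform element of the part containing $x$. On a ground set $X$, this gives $\Pr[x=x']=|P|/|X|$.

## III. The limits of the guarantees

In the following theorems $\varepsilon\in(0,1/2)$ is arbitrary, and each part (b) assumes P ≠ NP. The lower bounds for weighted graphs need only the weights $0,1,2$.

*Theorem 1:* Let $\rho=4$ for $p=1$ on weighted graphs, $\rho=2$ for $p=1$ on unweighted graphs, and $\rho=\sqrt2$ for $p=2$ on either class.

(a) There is a $(\rho+\varepsilon,\,O_\varepsilon(k))$-algorithm.

(b) For some $\delta=\delta(\varepsilon)>0$, there is no $(\rho-\varepsilon,\,kn^\delta)$-algorithm.

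*Theorem 2:* Let $p=1$ and consider weighted graphs.

(a) There is a $(2+\varepsilon,\,k^{O_\varepsilon(1)})$-algorithm.

(b) There is no $(2-\varepsilon,\,n^{1-\varepsilon})$-algorithm, even for inputs with $k\le n^\varepsilon$.

Call $p$ *tame* for weighted graphs if $p=2$, and tame for unweighted graphs if $p\in\{1\}\cup[2,3]$.

*Theorem 3:* Fix either class of graphs.

(a) If $p$ is tame, there is a $(1+\varepsilon,\,k^{O_\varepsilon(1)})$-algorithm.

(b) Otherwise there is a $\rho_p>1$, independent of $\varepsilon$, such that there is no $(\rho_p,\,n^{1-\varepsilon})$-algorithm, even for inputs with $k\le n^\varepsilon$.

We prove Theorem 1(a) here, the other upper bounds in Sect. IV, and the lower bounds in Sects. V and VI.

**Comparison with clustering.** Let $\mathsf{med}(P)$ be the continuous $\ell_1$ $k$-median cost of $P$ as a clustering of the rows $A_x$. Let $\mathsf{mean}(P)=\|A-PA\|_2^2$ be its $k$-means cost. For independent $(x,x'),(y,y')\sim P$, put
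$$\Delta(P)=n^2\,\mathbb E|A(x,y)-A(x',y')|.$$

*Lemma 1:* For every $P$,
$$\mathsf{med}(P)\le\mathsf{err}_1(P)\le\Delta(P)\le\min\{2\,\mathsf{err}_1(P),\,4\,\mathsf{med}(P)\},$$
$$\mathsf{mean}(P)\le\mathsf{err}_2(P)^2\le2\,\mathsf{mean}(P).$$

*Proof:* Using the rows of $PAP$ as centers gives the first inequality of each line. Jensen's inequality gives $\mathsf{err}_1\le\Delta$, and the triangle inequality through the block mean gives $\Delta\le2\,\mathsf{err}_1$. Going through $A(x',y)$ instead and using symmetry,
$$\Delta(P)\le2n\,\mathbb E\|A_x-A_{x'}\|_1\le4\,\mathsf{med}(P).$$
Finally, as in [3], [4],
$$\|A-PAP\|_2^2=\|A-PA\|_2^2+\|P(A-AP)\|_2^2\le2\,\mathsf{mean}(P).\qquad∎$$

So optimal clusterings give ratios 4 and $\sqrt2$. The following example shows that these ratios are tight, and suggests our reductions.

Take sets $U_1,U_2,W_1,W_2$ of even size $s$. Join $U_i$ to $W_i$ by a perfect matching with half its weights $1$ and half $-1$. Join each of the four sets to a private vertex by very heavy edges, so that optimal clusters do not cross the sets, and let $k=2s+6$.

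A cluster of $c\ge2$ rows has $k$-median cost $c$ and $k$-means cost $c-1$. Collapsing $U_1$ and $U_2$ into one supernode each is therefore optimal for both objectives. It has $\mathsf{err}_1=8(s-1)$ and $\mathsf{err}_2^2=4(s-1)$. Collapsing $U_1$ and $W_1$ instead gives $\mathsf{err}_1=\mathsf{err}_2^2=2s$. The second summary gains a factor 2 because its rows and columns damage the same entries. In $\ell_1$ it gains another factor 2 because opposite signs cancel in the block mean.

**Clustering with extra centers.** The next lemma is known for $k$-means [7]. We include a proof from standard sampling [8], [9] and greedy [10] arguments.

*Lemma 2:* For each $\eta>0$ there is an integer $\beta$ such that, for $k$-means and for $\ell_1$ $k$-median, one can find in polynomial time at most $\beta k$ clusters of cost at most $1+\eta$ times the optimal cost with $k$ clusters.

*Proof:* Fix an odd $t\ge5$. As candidate centers take the means, or the coordinatewise medians, of all $t$-tuples of points. The mean of $t$ random points of a cluster has expected cost $1+1/t$ times the optimal cost of that cluster.

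For medians, the identity $|a-b|=\int|\mathbf 1[a>z]-\mathbf 1[b>z]|\,dz$ reduces the analysis to one 0/1 coordinate. Let $\alpha\le1/2$ be its minority fraction. By Chebyshev's inequality, the expected excess cost per point is at most
$$(1-2\alpha)\min\Big\{1,\frac{4\alpha}{t(1-2\alpha)^2}\Big\}\le\frac{4\alpha}{\sqrt t}.$$
Here we use the second term of the minimum if $1-2\alpha\ge t^{-1/2}$. Otherwise $\alpha\ge1/4$ and we use the first.

Thus, for large $t$, some $k$ candidates have cost $c^*$ within a factor $1+\eta/2$ of the optimum. Start from a constant-factor solution [11] and repeatedly add the best candidate. If the current cost is $c>c^*$, one of those $k$ candidates lowers it by at least $(c-c^*)/k$. So $O_\eta(k)$ steps suffice. ∎

*Proof of Thm. 1(a):* Apply Lemma 2 to the rows, and then Lemma 1. For the unweighted $\ell_1$ error, use $k$-means and (1). ∎

## IV. An algorithm for larger summaries

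We cluster the rows at a sequence of sizes and choose a size at which the next clustering gains little. This is the stopping rule of the strong regularity lemma [12]. We allow a symmetric matrix $B$ with entries in a Euclidean space. In this section $\mathsf{mean}$ refers to $B$, and $R(P)=\|B-PBP\|_2^2$. The case $k=1$ is trivial, so let $k\ge2$.

> **Algorithm 1:** Summarization with $k^{O(1)}$ supernodes
>
> **Input:** $B$, $k$, and $\eta\in(0,1)$, with $\beta$ as in Lemma 2
>
> 1. For $j=1,\dots,\lceil1/\eta\rceil+1$, obtain $P_j$ by applying Lemma 2 ($k$-means) to the rows of $B$, with target size $k_j=k(\beta k)^{j-1}$.
> 2. Return the $P_j$, $j\le\lceil1/\eta\rceil$, that minimizes $\mathsf{mean}(P_j)-\mathsf{mean}(P_{j+1})$.

*Lemma 3:* The output $P$ has $k^{O_\eta(1)}$ parts. If $|P^*|\le k$ and $P'$ is the common refinement of $P$ and $P^*$, then
$$\|P'BP'-PBP\|_2^2\le6\eta R(P^*)\quad\text{and}\quad R(P)\le(1+6\eta)R(P^*).$$

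*Proof:* Let $P=P_j$. Then $|P|\le(\beta k)^j$, so $|P'|\le k_{j+1}$. The differences in Step 2 sum to at most $\mathsf{mean}(P_1)\le2R(P^*)$, so the smallest is at most $2\eta R(P^*)$. Also,
$$\mathsf{mean}(P_{j+1})\le(1+\eta)\,\mathsf{mean}(P')\le\mathsf{mean}(P')+\eta R(P^*).$$
Hence $\|(P'-P)B\|_2^2=\mathsf{mean}(P)-\mathsf{mean}(P')\le3\eta R(P^*)$.

The first inequality now follows from the symmetry of $B$ and the orthogonal decomposition
$$P'BP'-PBP=(P'-P)BP'+PB(P'-P).$$
The second follows from $R(P)=R(P')+\|P'BP'-PBP\|_2^2$ and $R(P')\le R(P^*)$. ∎

*Proof of Thm. 2(a):* We use a Hilbertian embedding of the weights, as in [5]. If the distinct entries of $A$ are $w_1<\dots<w_m$, let
$$\Phi(w_j)=\big(\sqrt{w_{i+1}-w_i}\;\mathbf 1[i<j]\big)_{i<m}.$$
Then $\|\Phi(a)-\Phi(b)\|^2=|a-b|$. Let $B=\Phi(A)$ entrywise, so that $\Delta=2R$. Algorithm 1 needs only squared distances, which are rational. For an optimal $P^*$, Lemmas 1 and 3 give
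$$\mathsf{err}_1(P)\le\Delta(P)\le(1+6\eta)\Delta(P^*)\le2(1+6\eta)\,\mathsf{opt}_1(k).\qquad∎$$

*Proof of Thm. 3(a):* Take $B=A$. Lemma 3 settles $p=2$, and (1) then settles the unweighted case $p=1$.

Let $G$ be unweighted and $2\le p\le3$. Since $p-1\le2$ and $(\alpha-\bar\alpha)(\alpha^{p-2}-\bar\alpha^{p-2})\ge0$, formula (2) gives $-6\le\varphi_p''\le0$. Apply Jensen's inequality to the convex function $\varphi_p(\alpha)+3\alpha^2$, and then to the concave function $\varphi_p$:
$$\mathsf{err}_p(P)^p\le\mathsf{err}_p(P')^p+3\|P'AP'-PAP\|_2^2\le\mathsf{err}_p(P^*)^p+18\eta R(P^*).$$
Finally, $\varphi_p(\alpha)\ge\alpha\bar\alpha(\alpha^2+\bar\alpha^2)\ge\varphi_2(\alpha)/2$, so $R(P^*)\le2\,\mathsf{err}_p(P^*)^p$. ∎

## V. From tests to graphs

All our lower bounds use one construction. It turns a game, in which partitions are chosen before a random matrix is revealed, into a single graph.

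**Tests and strategies.** Let $H=(U,E)$ be a regular graph of positive degree, with its edges oriented arbitrarily. Let $N$ be the least power of two with $N\ge|E|$. Asymptotic notation refers to $N\to\infty$ with all other parameters fixed.

A *test* consists of:

- a set $X$ with $N\le|X|\le N^{O(1)}$;
- a set $\Omega$ of at most $N^c$ *seeds*;
- polynomial-time computable $X\times X$ matrices $M_{e,\omega}$, for $e\in E$ and $\omega\in\Omega$, each with entries in $\{0,1,2\}$ and with $O(1)$ distinct rows and columns.

A *strategy* assigns independent random partitions $P_u$ of $X$ to the vertices $u\in U$. Its *value* is
$$\mathsf{val}=\mathbb E\,\mathsf{dev}(M_{e,\omega};P_u,P_v),\qquad \mathsf{dev}(M;P,Q)=\frac{\|M-PMQ\|_p^p}{|X|^2},$$
where $e=(u,v)$ and $\omega$ are uniform and independent of each other and of the partitions.

The strategy is *coarse* if $\mathbb E|P_u|\le2|X|/\sqrt N$ for a uniform $u$. From now on, $(x,x')\sim P_u$ and $(y,y')\sim P_v$ are drawn independently given the edge. By regularity, a coarse strategy has $\Pr[x=x']+\Pr[y=y']=o(1)$.

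*Lemma 4:* From a test one can construct in polynomial time integers $g,W$ and a graph with $n=g|X|(1+gN)$ vertices. Here $g\le N^{c'}$, where $c'$ depends only on $c$. The weights lie in $\{0,1,2\}$, and in $\{0,1\}$ if those of the test do. Moreover:

(i) A deterministic strategy with all $|P_u|\le\ell\le|X|$ yields a summary with exactly $g(\ell+1)$ supernodes and $\mathsf{err}_p^p=W\cdot\mathsf{val}$.

(ii) For every summary with at most $g|X|/\sqrt N$ supernodes, some coarse strategy satisfies $\mathsf{err}_p^p\ge W(\mathsf{val}-o(1))$.

*Proof:* Take a field $F$ of characteristic two with $N|E||\Omega|\le|F|<2N|E||\Omega|$, and identify $E\times\Omega$ with a subset of $F$. Create a copy $X_i$ of $X$ for each $i\in U\times F^2$. Let $g=|U||F|^2$ be the number of copies, and let $Y$ be their union.

Whenever $e=(u,v)$ and $t,t'\in F^2$ satisfy
$$t_1t'_1+t_2+t'_2=(e,\omega), \tag{3}$$
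place $M_{e,\omega}$ on $X_{u,t}\times X_{v,t'}$ and its transpose on the opposite block. The left side of (3) is symmetric, so no block is filled twice. The number of entries filled is
$$W=2|X|^2|E||\Omega||F|^3\le|Y|^2 .$$
Finally, join each $X_i$ completely, with weight 1, to a private set $Z_i$ of $N|Y|$ new vertices. All other entries are 0.

For (i), partition each $X_{u,t}$ by $P_u$ and split $Z_{u,t}$ into $\ell+1-|P_u|$ parts. Only the placed matrices contribute error.

For (ii) we may assume $\mathsf{err}_p^p\le2^pW$, since otherwise the one-part strategy works.

*Separating the copies.* On a supernode $S$, each column of $Z_i$ is the indicator of $S\cap X_i$, and it is reconstructed by a constant. It therefore contributes at least $2^{-p}\min\{|S\cap X_i|,|S\setminus X_i|\}$ to $\mathsf{err}_p^p$.

If some $X_i$ contains more than half of $S$, call the vertices of $S\setminus X_i$ *strays*. Otherwise call those of $S\cap Y$ strays. The total number $s$ of strays satisfies
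$$s\le\sum_{S,i}\min\{|S\cap X_i|,|S\setminus X_i|\}\le\frac{4^pW}{N|Y|}\le\frac{4^p|Y|}{N}.$$
Make every stray a singleton. Each $X_i$ is now a union of supernodes, which form a partition $P_i$. For large $N$, these partitions have at most $2|Y|/\sqrt N$ parts in total.

This step changes the contribution of $Y\times Y$ to $\mathsf{err}_p^p$ by $O(s|Y|)=O(W/N)$. Indeed, at most $2s|Y|$ of its entries lie in a stray row or column. For any other block $C\times C'$, cut from $S\times S'$, the mean moves by at most
$$2\big(|S\setminus C|/|S|+|S'\setminus C'|/|S'|\big).$$
Multiplying by $|C||C'|$ and summing gives $O(s|Y|)$, and $|z|^p$ is Lipschitz on $[-2,2]$. So the original summary has
$$\mathsf{err}_p^p/W\ge\mathbb E_{e,\omega}\,\mathbb E_{t,t'}\big[\mathsf{dev}(M_{e,\omega};P_{u,t},P_{v,t'})\ \big|\ (3)\big]-o(1).$$

*Removing the conditioning.* Fix $(e,\omega)$ and let $\mathcal I$ be the 0/1 matrix of relation (3), the usual point–line incidence matrix. Its row and column sums are $|F|$. The matrix $\mathcal I\mathcal I^\top$ has $|F|$ on the diagonal, 1 where the first coordinates differ, and 0 elsewhere. Hence the second singular value of $\mathcal I$ is at most $\sqrt{|F|}$, and all $f,f':F^2\to[0,1]$ satisfy
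$$\big|\mathbb E[f(t)f'(t')\mid(3)]-\mathbb Ef\,\mathbb Ef'\big|\le|F|^{-1/2}. \tag{4}$$

Group equal rows of $M=M_{e,\omega}$ into types, and likewise its columns. Let $a(x)$ be the distribution of row types in the part of $P$ containing $x$, and define $a'(y)$ similarly for columns and $Q$. Then
$$\mathsf{dev}(M;P,Q)=\mathbb E_{x,y}\,\Psi(a(x),a'(y)),$$
where $\Psi$ is continuous on a product of two simplices. The number of types and the entries are bounded, so $\Psi$ belongs to a finite list independent of $N$.

Approximate each such $\Psi$ uniformly within $\eta$ by a polynomial. After averaging over $x$ and $y$, each monomial has the form $f(t)f'(t')$, so (4) applies. Removing the conditioning thus changes the expectation by at most $2\eta+O_\eta(|F|^{-1/2})$. Since $\eta$ is arbitrary, the change is $o(1)$.

The required strategy sets $P_u=P_{u,t}$, with $t$ uniform and independent for each $u$. ∎

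Adding 1 to every entry of $M$ leaves $\mathsf{dev}$ unchanged, so tests may also use the entries $0,\pm1$. The error of a given summary can be evaluated to any fixed accuracy in polynomial time. It therefore suffices to prove NP-hardness of a gap in the values.

## VI. Hardness of summarization

**Noise from a short seed.** For constants $q\ge1$ and $d\ge0$, consider tuples $x=(x_1,\dots,x_q,x_*)$, where $x_a\in\mathbb F_N$ and $x_*$ is a polynomial over $\mathbb F_N$ of degree less than $d$. There are $N^{q+d}$ tuples. Choose a uniform $\lambda\in\mathbb F_N$ and a uniform affine map $\Lambda:\mathbb F_N^{q+1}\to\mathbb F_N$, and define the standard polynomial hash
$$\xi(x)=\Lambda(x_1,\dots,x_q,x_*(\lambda)).$$
Given $\lambda$, each $\xi(x)$ is uniform. For $x\ne x'$, the two hashes are independent for all but at most $d$ values of $\lambda$. Hence, for $[0,1]$-valued $\psi,\psi'$,
$$\big|\mathrm{Cov}\big(\psi(\xi(x)),\psi'(\xi(x'))\big)\big|\le d/N\qquad(x\ne x'). \tag{5}$$

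The number of seeds does not depend on $d$, and this has the following consequence.

*Observation 1:* Suppose that $|X|\ge N^d$, while $|\Omega|$ and $\ell$ are bounded by powers of $N$ independent of $d$. In Lemma 4, both $k=g(\ell+1)$ and $n/(g|X|/\sqrt N)=\sqrt N(1+gN)$ are then bounded by such powers. Since $n\ge N^d$, a large enough constant $d$ makes $k\le n^\varepsilon$ and makes part (ii) apply to all summaries with at most $n^{1-\varepsilon}$ supernodes.

**Smooth Label Cover.** We use the following theorem of Guruswami, Raghavendra, Saket and Wu [13], which builds on Khot [14]. See also [15, Thm. 2.1].

An instance is a regular graph $H=(U,E)$ with a map $\pi_{e,u}:[q]\to[r]$ for every edge $e$ and endpoint $u$. A labeling $a:U\to[q]$ satisfies $e=(u,v)$ if $\pi_{e,u}(a(u))=\pi_{e,v}(a(v))$. For every $\zeta>0$ there are $q,r$ for which it is NP-hard to distinguish:

- YES: some labeling satisfies every edge;
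- NO: every labeling satisfies less than a $\zeta$ fraction of the edges.

This holds even if $\Pr_{e\ni u}[\pi_{e,u}(a)=\pi_{e,u}(a')]\le\zeta$ for all $u$ and all $a\ne a'$ (*smoothness*).

Let $X$ be the set of all the tuples above. Given a strategy and a random edge $e=(u,v)$, put
$$D_u=\{a\in[q]:x_a\ne x'_a\},\qquad D_v=\{a\in[q]:y_a\ne y'_a\},$$
$$T=\pi_{e,u}(D_u),\qquad T'=\pi_{e,v}(D_v).$$

*Lemma 5:* In a NO instance, for every strategy and integer $L\ge1$, with probability at least $1-2L^2\zeta$ either $T\cap T'=\emptyset$ or $|T\cup T'|\ge L$.

*Proof:* The distribution of $D_u$ does not depend on the edge, so we may draw all the $D_u$ independently in advance. Truncate each to its first $L$ elements.

By smoothness and regularity, the probability that a projection fails to be injective on the truncated set at either endpoint is at most $L^2\zeta$. The two projected truncated sets meet with probability at most $L^2\zeta$. Otherwise, labeling each vertex by a random element of its truncated set would satisfy more than a $\zeta$ fraction of the edges in expectation.

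Outside these events, $|T\cup T'|\ge L$ if $D_u$ or $D_v$ has at least $L$ elements, and $T\cap T'=\emptyset$ if neither does. ∎

**Cancellation in a block.** Until the proof of Theorem 2(b) is complete, let $p=1$. The next lemma says that sparse entries cost about twice their mass when their sign can be guessed from their block.

*Lemma 6:* Fix partitions $P,Q$ and a matrix $M$ with entries $0,\pm1$. For independent $(x,x')\sim P$ and $(y,y')\sim Q$, and any function $\sigma=\sigma(x',y')\in\{\pm1\}$,
$$\mathsf{dev}(M;P,Q)\ge2\Pr[M(x,y)\ne0,\ M(x',y')\ne M(x,y)]-2\Pr[M(x,y)=-\sigma].$$

*Proof:* Condition on the block, so that $(x,y)$ and $(x',y')$ are independent and uniform in it. Let $\alpha\ge\beta$ be the frequencies of the two signs. The mean absolute deviation is
$$\alpha(1-\alpha+\beta)+\beta(1+\alpha-\beta)+(1-\alpha-\beta)(\alpha-\beta)=2\alpha(1-\alpha+\beta)\ge2\alpha(1-\alpha).$$
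The first probability equals $\alpha(1-\alpha)+\beta(1-\beta)$, and the second is at least $\beta$. ∎

**Three tests.** Let $\theta\le1/8$ be a power of $1/2$. The seed contains $\xi$ and functions $f_b,h_b:\mathbb F_N^q\to\{0,\pm1\}$ for $b\in[r]$, all mutually independent. Each function has pairwise independent values, equal to $1$ and to $-1$ with probability $\theta$ each. It is obtained by composing a random affine map with a fixed map on $\mathbb F_N$. Let $\chi(x)\in\{0,1\}$ indicate that $\xi(x)$ lies in a fixed set of size $\theta N$.

For $e=(u,v)$, obtain $x^b$ from $(x_1,\dots,x_q)$ by zeroing the coordinates outside $\pi_{e,u}^{-1}(b)$. Define $y^b$ likewise from $\pi_{e,v}$. Put
$$\kappa_b(x,y)=\begin{cases}f_b(x^b)&\text{if }f_b(x^b)=h_b(y^b),\\0&\text{otherwise.}\end{cases}$$
The tests are:

- Test 0: $M=\mathbf 1[\kappa_b=1]$, for a uniform $b\in[r]$ included in the seed;
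- Test 1: $M=\kappa_b$, for a uniform $b\in[r]$ included in the seed;
- Test 2: $M(x,y)=\chi(x)\prod_{b\in[r]}\kappa_b(x,y)$.

Each matrix has at most $2\cdot3^r$ distinct rows and columns. Write $\mathsf{val}_j$ for the value in Test $j$, and let $m_1=2\theta^2/r$ and $m_2=\theta(2\theta^2)^r$.

*Lemma 7:* In a YES instance, one deterministic strategy with $|P_u|=N^{q-1}$ has $\mathsf{val}_0,\mathsf{val}_1\le m_1+o(1)$ and $\mathsf{val}_2\le m_2+o(1)$. In any instance, every coarse strategy has
$$\mathsf{val}_0\ge m_1(1-\theta)\,\mathbb E|T\cup T'|, \tag{6}$$
$$\mathsf{val}_1\ge m_1(1-4\theta)\,\mathbb E\big[2|T\cup T'|-|T\cap T'|\big], \tag{7}$$
$$\mathsf{val}_2\ge2m_2\,\mathbb E\big[\mathbf 1[T\cap T'=\emptyset]-\theta-\theta|T|\big]-o(1). \tag{8}$$

*Proof:* Given a satisfying labeling, let $P_u$ group the tuples that agree on all coordinates in $[q]\setminus\{a(u)\}$. Fix an edge, and let $b^*$ be the common projection of its two labels. For $b\ne b^*$, the matrix $\kappa_b$ is constant on blocks and costs nothing. For $b=b^*$, Test 0 costs at most $2\,\mathbb EM=2\theta^2$.

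For Test 1 with $b=b^*$, and for Test 2, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\,\mathsf{dev}\le\mathbb E|M(x,y)|+\big(\mathbb E[M(x,y)M(x',y')]\big)^{1/2}.$$
With probability at least $1-2/N$ we have $b^*\in T\cap T'$. Over the seed, $\kappa_{b^*}(x,y)$ and $\kappa_{b^*}(x',y')$ then have mean zero and are independent of each other and of all other factors. So the second term is at most $\sqrt{2/N}$. The first term is $2\theta^2$ in Test 1 and $m_2$ in Test 2. This proves the upper bounds.

For the lower bounds, fix $e,x,x',y,y'$. The seed is independent of them. Each of the events $\kappa_b(x,y)=1$ and $\kappa_b(x,y)=-1$ has probability $\theta^2$. Given either event, if $b\in T\cup T'$, then $\kappa_b(x',y')$ takes the same value with probability at most $\theta$. A 0/1 matrix has $\mathsf{dev}=2\Pr[M(x,y)=1,\,M(x',y')=0]$, so (6) follows.

Let $\sigma_b$ be the first nonzero term of the list $f_b(x'^b),\,h_b(y'^b),\,1$. Given $\kappa_b(x,y)\ne0$, pairwise independence shows that $\sigma_b\ne\kappa_b(x,y)$ with probability
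$$0\ \text{ if }b\notin T,\qquad\theta\ \text{ if }b\in T\setminus T',\qquad\tfrac12\ \text{ if }b\in T\cap T'.$$
Lemma 6 therefore gives
$$\mathsf{val}_1\ge m_1\,\mathbb E\big[2(1-\theta)|T\cup T'|-2\theta|T|-|T\cap T'|\big].$$
This implies (7), since $|T|$ and $|T\cap T'|$ are at most $|T\cup T'|$.

In Test 2, condition on $M(x,y)\ne0$, an event of probability $m_2$. If $x\ne x'$, then by (5), $\chi(x')=1$ with conditional probability at most $\theta+o(1)$. So $M(x',y')=0$ with conditional probability at least $1-\theta-o(1)$. If $T\cap T'=\emptyset$, the guess $\sigma=\prod_b\sigma_b$ is wrong with conditional probability at most $\theta|T|$. Lemma 6 and $\Pr[x=x']=o(1)$ give (8). ∎

*Proof of Thm. 1(b):* Take $d=0$. For a coarse strategy, $T$ and $T'$ are then both nonempty with probability $1-o(1)$. In a NO instance, Lemma 5 with $L=4$ shows that, with probability at least $1-32\zeta-o(1)$,
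$$|T\cup T'|\ge2\quad\text{and}\quad2|T\cup T'|-|T\cap T'|\ge4 .$$
By Lemma 7, small $\theta$ and $\zeta$ make the gap between NO and YES values arbitrarily close to 2 in Test 0 and to 4 in Test 1.

Apply Lemma 4 with $k=g(N^{q-1}+1)\le2g|X|/N$. Part (ii) covers all summaries with at most $k\sqrt N/2$ supernodes. This is at least $kn^\delta$ for some $\delta>0$, because $n\le N^{O(1)}$. Test 0 produces unweighted graphs, so (1) also gives the factor $\sqrt2$ for $p=2$. ∎

*Proof of Thm. 2(b):* Run Test 2 with probability $w$ and Test 1 otherwise, where the rational constant $w$ satisfies $(1-w)m_1=8\theta wm_2$. The YES value is at most $wm_2(1+8\theta)+o(1)$.

Since $1-4\theta\ge1/2$, inequalities (7) and (8) give, for every coarse strategy,
$$\frac{\mathsf{val}}{wm_2}\ge\mathbb E\big[2\cdot\mathbf 1[T\cap T'=\emptyset]+2\theta|T\cup T'|\big]-2\theta-o(1).$$
Take $\zeta=\theta^3$ and $L=1/\theta$. In a NO instance, Lemma 5 shows that the bracket is at least 2 with probability at least $1-2\theta$. The right side is then at least $2-6\theta-o(1)$. Choose $\theta$ small, and apply Lemma 4 with $\ell=N^{q-1}$ and Observation 1. ∎

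**The remaining exponents.** Let $p\ge1$ be general again. The possible weights are $\{0,1\}$ for the unweighted class and $\{0,1,2\}$ for the weighted class. For a distribution $\mu$ on them, with mean $\bar\mu$, let
$$J(\mu)=\sum_z\mu(z)\,|z-\bar\mu|^p .$$
This is the cost per entry of a block with empirical distribution $\mu$. It is a Lipschitz function of $\mu$.

*Lemma 8:* If $p$ is not tame, there are rational distributions $\mu_\pm$ of full support, rational vectors $\nu_\pm$ with zero sum, and constants $l_\pm\in\mathbb R$ and $c_\pm>0$ such that, as $s\to0$,
$$J(\mu_\pm+s\nu_\pm)=J(\mu_\pm)+l_\pm s\pm c_\pm s^2+O(|s|^3).$$

*Proof:* In the unweighted case, $J=\varphi_p$. By (2), $\varphi_p''$ is positive near 0 if $1<p<2$, and at $1/2$ if $p>3$. It is negative somewhere, since $\varphi_p$ is positive on $(0,1)$ and vanishes at both ends. By continuity, the points may be taken rational.

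In the weighted case, choose a rational $\mu$ of full support with small mean, and let $\psi(z)=\operatorname{sgn}(z-\bar\mu)|z-\bar\mu|^{p-1}$. The quantity $\psi(0)-2\psi(1)+\psi(2)$ is nonzero. Indeed, it equals $-2$ if $p=1$, and otherwise tends to $2^{p-1}-2\ne0$ as $\bar\mu\to0$.

Let $\nu=(-1,1,0)+t(1,-2,1)$. Then $\mu+s\nu$ has mean $\bar\mu+s$. So $J(\mu+s\nu)$ is smooth near $s=0$, where its second derivative is
$$p(p-1)\sum_z\mu(z)|z-\bar\mu|^{p-2}-2p\sum_z\nu(z)\psi(z).$$
This is a nonconstant affine function of $t$, so it takes both signs at rational $t$. ∎

*Proof of Thm. 3(b):* There are constants $c_1>c_2$ for which it is NP-hard to distinguish cubic graphs $H$ having a cut with at least a $c_1$ fraction of the edges from those in which every cut has at most a $c_2$ fraction [16].

Take $q=1$ and $d\ge1$. Let $X$ consist of the tuples with $x_1\in\{0,1\}$, and put $s(x)=(-1)^{x_1}$. For a distribution $\mu$, let $\mathrm{draw}_\mu$ be a map from $\mathbb F_N$ to the weights whose output on a uniform input has distribution within $O(1/N)$ of $\mu$. For a small rational $\tau>0$, consider the three matrices
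$$M(x,y)=\mathrm{draw}_{\mu(x,y)}(\xi(x)),$$
where $\mu(x,y)$ is, respectively,
$$\mu_++\tau s(x)s(y)\nu_+,\qquad\mu_-+\tau s(x)\nu_-,\qquad\mu_-+\tau s(y)\nu_- .$$
Each has at most two distinct columns and nine distinct rows.

Fix a coarse strategy, and let $C\times C'$ be the block containing $(x,y)$. The frequency of any weight in this block is an average, over the rows in $C$, of $[0,1]$-valued functions of their hashes. By (5), its variance over the seed is at most $1/|C|+d/N$. Moreover, $\mathbb E[1/|C|]=\Pr[x=x']=o(1)$. Since $J$ is Lipschitz, replacing the empirical distribution by the block average of $\mu(x,y)$ changes the value by $o(1)$.

Let $s_C$ and $s_{C'}$ be the averages of $s$ over $C$ and $C'$. Given $e=(u,v)$, they are independent and have mean zero. Put $\gamma_u=\mathbb Es_C^2$ and $\gamma_v=\mathbb Es_{C'}^2$. These numbers lie in $[0,1]$, and each depends only on its vertex. By Lemma 8, up to $O(\tau^3)+o(1)$, the three values on this edge are
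$$J(\mu_+)+c_+\tau^2\gamma_u\gamma_v,\qquad J(\mu_-)-c_-\tau^2\gamma_u,\qquad J(\mu_-)-c_-\tau^2\gamma_v .$$

Choose among the three matrices with rational probabilities $w_+,w_-,w_-$ that are within $\tau$ of the solution of $w_++2w_-=1$ and $w_+c_+=2w_-c_-$. Then
$$\mathsf{val}=J_0-c_0\tau^2\,\mathbb E_{(u,v)}[\gamma_u+\gamma_v-2\gamma_u\gamma_v]+O(\tau^3)+o(1).$$
Here $J_0=w_+J(\mu_+)+2w_-J(\mu_-)>0$. Both $c_0>0$ and the constant in $O(\tau^3)$ are independent of $\tau$ and $d$.

The expectation is the expected fraction of edges cut when each $u$ is independently put on one side with probability $\gamma_u$. In a NO instance it is at most $c_2$. In a YES instance, split $X$ by $s$ at the vertices on one side of a large cut, and leave $X$ whole at the others. This gives $\gamma_u\in\{0,1\}$ and an expectation of at least $c_1$.

For a small fixed $\tau$, the NO value therefore exceeds the YES value by a constant factor greater than 1 that does not depend on $d$. Lemma 4 with $\ell=2$ and Observation 1 complete the proof. ∎

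## VII. Conclusions

Unless P = NP, the row clustering approach of [2] is optimal for the $\ell_1$ and $\ell_2$ errors when $O(k)$ supernodes are allowed. Larger summaries bring the ratio arbitrarily close to 1 exactly for the tame exponents. For the weighted $\ell_1$ error, they bring it to 2 and no further.

Our algorithms are polynomial for fixed $\varepsilon$, but they do not retain the running time of [2]. With exactly $k$ supernodes, our lower bounds hold, but we do not determine the thresholds. The best constants $\rho_p$ in Theorem 3(b) also remain open for $p>1$.

## References

[1] K. LeFevre and E. Terzi, "GraSS: Graph structure summarization," in *SDM*, 2010.

[2] M. Riondato, D. García-Soriano, and F. Bonchi, "Graph summarization with quality guarantees," in *ICDM*, 2014. Extended version in *Data Min. Knowl. Discov.*, vol. 31, no. 2, 2017.

[3] A. Anagnostopoulos, A. Dasgupta, and R. Kumar, "Approximation algorithms for co-clustering," in *PODS*, 2008.

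[4] K. Puolamäki, S. Hanhijärvi, and G. C. Garriga, "An approximation ratio for biclustering," *Inf. Process. Lett.*, vol. 108, 2008.

[5] S. Jegelka, S. Sra, and A. Banerjee, "Approximation algorithms for Bregman co-clustering and tensor clustering," arXiv:0812.0389.

[6] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop, "The hardness of approximation of Euclidean k-means," in *SoCG*, 2015.

[7] K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward, "A bi-criteria approximation algorithm for k-means," arXiv:1507.04227.

[8] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," in *SoCG*, 1994.

[9] R. Ostrovsky and Y. Rabani, "Polynomial time approximation schemes for geometric k-clustering," in *FOCS*, 2000.

[10] E. Liberty and M. Sviridenko, "Greedy minimization of weakly supermodular set functions," in *APPROX-RANDOM*, 2017.

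[11] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, no. 2, 2001.

[12] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, "Efficient testing of large graphs," *Combinatorica*, vol. 20, 2000.

[13] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *SODA*, 2012.

[14] S. Khot, "Hardness results for coloring 3-colorable 3-uniform hypergraphs," in *FOCS*, 2002.

[15] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," arXiv:1412.4413.

[16] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *ICALP*, 1999.
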